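# LINEARLY CONVERGENT GRADIENT METHODS FOR SYMMETRIC NONNEGATIVE MATRIX FACTORIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dragomir, Bolte and d'Aspremont proved that the NoLips algorithm converges to a critical point of the symmetric nonnegative matrix factorization problem at a rate $O(k^{-\omega})$, for some unspecified $\omega>0$. We construct an extrapolated variant, with the same amortized cost per gradient evaluation, that converges linearly for every input matrix and every rank, almost surely over its random initialization. Critical points may be nonisolated, may violate strict complementarity, and may have any Łojasiewicz exponent. The limit also satisfies a second-order necessary condition. We then give a variant that finds its own parameters and a variant that stores only a constant number of matrices.

## 1. INTRODUCTION

Symmetric Nonnegative Matrix Factorization (SymNMF) extracts $r$ soft clusters from a symmetric nonnegative similarity matrix $M\in\mathbb R^{n\times n}$, through the problem

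$$\begin{array}{ll}\text{minimize}& f(X)\triangleq\frac12\|M-XX^T\|^2\\ \text{subject to}&X\ge0,\quad X\in\mathbb R^{n\times r}.\end{array}\tag{SymNMF}$$

Local solvers look for a *critical point*, that is, a solution of the entrywise equation $\min(X,\nabla f(X))=0$.

Dragomir et al. [2019] applied to this problem the Bregman gradient method NoLips [Bauschke et al., 2017, Bolte et al., 2018]. By their Theorem 3.3, the objective values are nonincreasing and the iterates converge to a critical point $X^*$, with

$$\|X^k-X^*\|\le Ck^{-\omega}\quad\text{for some }C,\omega>0.\tag{1}$$

For NoLips itself, (1) cannot be replaced by a linear rate (see Section 5). We ask whether a method built from the same cheap steps can converge linearly on all instances.

**Known convergence rates.** Earlier results fall into three groups.

*General guarantees.* The rate (1) comes from the Łojasiewicz inequality. The same inequality underlies the extension in Dragomir et al. [2021] and the analyses of Zhu et al. [2018], Li et al. [2023] and Yang et al. [2026]. It gives a linear rate when its exponent is $1/2$, which can fail even for unconstrained factorization; see Josz & Ouyang [2026] for computations of such exponents. For accelerated Bregman methods, the nonconvex guarantee of Yamashita et al. [2026] is an $O(1/k)$ bound on a stationarity measure.

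*First-order methods for structured degeneracy.* Preconditioning restores local linear convergence in overparametrized unconstrained factorization [Zhang et al., 2023]. The closest result to ours is that of Davis et al. [2024]: adaptive gradient steps converge locally at a nearly linear rate for smooth unconstrained functions with fourth-order growth.

*Newton-type methods.* Singular solutions of polynomial systems can be computed by extrapolating a homotopy path in a fractional power of its parameter [Morgan et al., 1992], or by deflation [Leykin et al., 2006, Hauenstein & Wampler, 2013]. These methods solve linear systems with Jacobian matrices, and deflation must also determine their ranks.

**Contributions.** We replace (1) by

$$\|X^k-X^*\|\le C\rho^k,\qquad \rho<1,$$

for every $M$ and $r$, where $k$ counts all gradient evaluations (Theorems 3.4 and 4.1). We assume no growth condition and no proximity of the initial point to a solution. To our knowledge, no gradient method for SymNMF was known to have this guarantee.

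A small random linear tilt makes the problem nondegenerate, so that NoLips-type steps solve it at a linear rate. Extrapolating finitely many tilted solutions to zero tilt leaves a bias, while shrinking the tilt ruins the conditioning. We keep the size of the tilt fixed and correct its high-order terms, so that in the limit the path of solutions is *exactly a polynomial*. Extrapolation is then exact, and its result is a critical point of the original problem.

Several ingredients are borrowed. Generic tilts go back to Spingarn & Rockafellar [1979]. The saddle avoidance argument is that of Lee et al. [2016], with a relaxation as in Davis & Drusvyatskiy [2022]. Fractional-power extrapolation comes from Morgan et al. [1992], and Bach [2021] studies Richardson extrapolation of regularization paths. Our correction follows the defect correction principle [Stetter, 1978], and its analysis uses the rescaling behind the implicit function theorem of Tougeron [1968]. The new part is the corrected iteration and the proof that it contracts at arbitrarily degenerate points.

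**Outline.** Section 2 studies a relaxed NoLips step. Section 3 presents the extrapolated algorithm and proves the main theorem. Section 4 gives two variants, and Section 5 discusses the scope of the results.

**Notations.** We write $E=\mathbb R^{n\times r}$, with Frobenius norm $\|\cdot\|$, and $\|M\|_2$ for the spectral norm. Inequalities, maxima and $\Pi_+(X)=\max(X,0)$ are entrywise. For a set $J$ of entries, $X_J$ is the restriction of $X$ to $J$, padded with zeros when needed.

The space $\mathcal P_d$ of $E$-valued polynomials of degree at most $d$ carries the Euclidean norm of the coefficients. For a function $g$ analytic near $0$, we denote by $[g]_{\le d}$ its Taylor polynomial of degree $d$ at $0$, and set $[g]_{>d}=g-[g]_{\le d}$.

## 2. GENERIC RELAXED NOLIPS ALGORITHM

Fix $\lambda\in(0,1/6)$ and $\alpha>0$ with $\alpha\ge\|M\|_2/3$. We use the kernel of Dragomir et al. [2019],

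$$h(X)=\tfrac14\|X\|^4+\tfrac\alpha2\|X\|^2,\qquad \nabla h(X)=z(X)X,\qquad z(X)=\|X\|^2+\alpha .$$

The map $\nabla h$ is an analytic diffeomorphism of $E$ that preserves signs. Its inverse sends $Q$ to $Q/z$, where $z\ge\alpha$ solves $z^2(z-\alpha)=\|Q\|^2$. The identities

$$\begin{aligned}\langle V,\nabla^2f(X)V\rangle&=\|VX^T+XV^T\|^2+2\|X^TV\|^2-2\langle V,MV\rangle,\\ \nabla^2h(X)V&=z(X)V+2\langle X,V\rangle X\end{aligned}$$

give

$$-6z(X)I\preceq\nabla^2f(X)\preceq6z(X)I,\qquad \nabla^2h(X)\succeq z(X)I.\tag{2}$$

**Relaxed step.** For $B\in E$, let $f_B=f-\langle B,\cdot\rangle$. This function is coercive, since $\|XX^T\|\ge\|X\|^2/\sqrt r$. Define $S_B:E\to E$ by

$$\nabla h(S_B(X))=\max\Big(\tfrac12\nabla h(X),\ \nabla h(X)-\tfrac\lambda2\nabla f_B(X)\Big).\tag{3}$$

The right side is the average of $\nabla h(X)$ and the NoLips update $\Pi_+(\nabla h(X)-\lambda\nabla f_B(X))$. The map $S_B$ preserves the nonnegative orthant. Its fixed points are exactly the critical points of $f_B$, meaning the solutions of $\min(X,\nabla f_B(X))=0$.

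**Definition 2.1.** *A critical point $X$ of $f_B$ with support $J$ is* nondegenerate *if $\nabla f_B(X)_{J^c}>0$ and $H=\nabla^2f(X)_{JJ}$ is invertible. It is* stable *if in addition $H\succ0$.*

Near a nondegenerate critical point $X$, the maximum in (3) selects its second argument on $J$ and its first on $J^c$. Moreover, $\nabla^2h(X)$ is block diagonal for this splitting. Hence $S_B$ is analytic near $X$, and with $A=\nabla^2h(X)_{JJ}$,

$$DS_B(X)=\begin{pmatrix}I-\frac\lambda2A^{-1}H&-\frac\lambda2A^{-1}\nabla^2f(X)_{JJ^c}\\0&\frac12I\end{pmatrix}.\tag{4}$$

By (2), the eigenvalues of (4) are real and lie in $[1/2,3/2)$. None equals $1$, and one exceeds $1$ unless $X$ is stable.

**Proposition 2.2.** *Suppose that all critical points of $f_B$ are nondegenerate. For almost every $X^0\ge0$, the sequence $S_B^k(X^0)$ converges to a stable critical point, and $f_B$ is nonincreasing along it.*

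**Proof.** Let $X\ge0$ and $X^+=S_B(X)$. Write $Q=\nabla h(X)$, $Q^+=\nabla h(X^+)$ and $G=\nabla f_B(X)$. The matrix $\nu=Q^+-Q+\frac\lambda2G$ is nonnegative and supported on entries where $Q^+=Q/2$.

We have $z(X^+)\ge z(X)/2$. Otherwise $\|X^+\|<\|X\|$ and thus $\|Q^+\|<\|Q\|/2$, contradicting $Q^+\ge Q/2\ge0$. It follows that $X^+\le X$ on the support of $\nu$, so $\langle\nu,X^+-X\rangle\le0$. With $D_h(X',X)=h(X')-h(X)-\langle\nabla h(X),X'-X\rangle$, this reads

$$\tfrac\lambda2\langle G,X^+-X\rangle\le-D_h(X^+,X)-D_h(X,X^+).$$

By (2), $f_B(X^+)\le f_B(X)+\langle G,X^+-X\rangle+6D_h(X^+,X)$. Therefore

$$f_B(X^+)\le f_B(X)-\tfrac\alpha\lambda\|X^+-X\|^2 .$$

The sequence is thus bounded and its steps tend to zero, so its cluster points form a connected set of fixed points. Fixed points are isolated, because $1$ is not an eigenvalue of (4). Hence the sequence converges.

At a critical point that is not stable, (4) is invertible and has an eigenvalue larger than $1$. By the stable manifold theorem [Shub, 1987, Th. III.7], the points whose forward orbit stays in a small enough neighborhood of it lie in a submanifold of positive codimension. There are countably many critical points, so it remains to show that preimages of null sets under $S_B$ are null.

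Consider two points of $E$, and denote differences by $\Delta$. Each entry of $\Delta Q^+$ is a convex combination of the corresponding entries of $\frac12\Delta Q$ and $\Delta Q-\frac\lambda2\Delta G$. By (2), $\nabla f\circ(\nabla h)^{-1}$ is $6$-Lipschitz. Thus

$$\|\Delta Q^+\|\ge\tfrac12\|\Delta Q\|-\tfrac\lambda2\|\Delta G\|\ge\tfrac12(1-6\lambda)\|\Delta Q\|.$$

The map $Q\mapsto Q^+$ therefore has a Lipschitz inverse on its range, which proves the claim. ■

## 3. EXTRAPOLATED NOLIPS ALGORITHM FOR SYMNMF

We first describe the stable critical points as the tilt vanishes along a ray.

**Proposition 3.1.** *For almost every $Y>0$ in $E$, there is an integer $q_0\geq1$ such that the following holds for every positive multiple $q$ of $q_0$.*

1. *For small $t>0$, all critical points of $f_{t^qY}$ are nondegenerate. The stable ones are the values $\xi(t)$ of finitely many curves $\xi$, each analytic near $t=0$ and of constant support $J$ for small $t>0$.*
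2. *There is an integer $a$ such that, for each of these curves and all small $t>0$,*
$$H(t)\triangleq\nabla^2f(\xi(t))_{JJ}\succeq t^aI,\qquad \xi(t)_J\ge t^a,\qquad \nabla f_{t^qY}(\xi(t))_{J^c}\ge t^a,\tag{5}$$
$$f(\xi(t))-f(\xi(0))=\gamma t^b(1+O(t))\quad\text{with }\gamma>0,\ q<b\le a.\tag{6}$$

**Proof.** For each set $J$ of entries, define a polynomial map $\Gamma_J:E\to E$ by $\Gamma_J(W)=\nabla f(W_J)-W_{J^c}$. If $X$ is a critical point of $f_B$ with support $J$, then $W=X+\nabla f_B(X)$ satisfies $\Gamma_J(W)=B$. If $X$ is degenerate, then either $D\Gamma_J(W)$ is singular or $W$ has a zero entry.

Critical values of $\Gamma_J$ form a null set by Sard's theorem, and so do images of hyperplanes. Hence the semialgebraic set $\mathcal N$ of tilts admitting a degenerate critical point is null. By Fubini's theorem, for almost every $Y$ the set $\{\mu>0:\mu Y\in\mathcal N\}$ is null. Being semialgebraic, it is then finite. Fix such a $Y>0$.

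For small $\mu>0$, the critical set of $f_{\mu Y}$ is discrete and semialgebraic, hence finite. It is bounded uniformly in $\mu$, since its points satisfy

$$2\|XX^T\|^2-2\langle M,XX^T\rangle=\mu\langle Y,X\rangle .$$

By cylindrical decomposition [Bochnak et al., 1998], over some interval $(0,\mu_0)$ the stable critical points form finitely many semialgebraic curves of constant support. By Puiseux's theorem, a bounded semialgebraic function of $\mu>0$ is, near $0$, a convergent power series in some root of $\mu$. A common root $\mu^{1/q_0}$ gives the first claim.

The entries in (5) and the determinant of $H(t)$ are analytic, and positive for small $t>0$. Since $H(t)$ is bounded and positive definite, (5) holds for all large $a$.

Finally, $J\ne\emptyset$ because $\nabla f_{\mu Y}(0)=-\mu Y<0$. Differentiating $\nabla f(\xi(t))_J=t^qY_J$ gives

$$\tfrac{d}{dt}f(\xi(t))=t^q\langle Y,\xi'(t)\rangle=qt^{2q-1}\langle Y_J,H(t)^{-1}Y_J\rangle>0 .$$

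This proves (6), after increasing $a$ if necessary. ■

Fix $Y,q,a$ as above, one of the curves $\xi$, and an integer $d\ge2a+3$. From now on, the constants $C,c>0$ and those in $O(\cdot)$ may depend on $M,r,\alpha,\lambda,Y,q,d$. They do not depend on the quantities $\tau,m,\ell,P$ introduced below.

**Proposition 3.2.** *For small $\tau>0$, there is a norm $|\cdot|$ on $E$, equivalent to $\|\cdot\|$ uniformly in $\tau$, with the following property. Let*

$$U=\{X:|X-\xi(\tau)|\le\tau^{a+1}\}.$$

*If $\|B-\tau^qY\|\le\tau^{2a+2}$, then $S_B$ maps $U$ into itself and is a contraction of ratio $1-c\tau^a$ there. Any $X\in U$ with $X_{J^c}=0$ and $\nabla f(X)_J=B_J$ is its fixed point.*

**Proof.** Let $A=\nabla^2h(\xi(\tau))_{JJ}$ and set

$$|V|=\langle V_J,AV_J\rangle^{1/2}+\kappa\|V_{J^c}\|.$$

Choose $\kappa$ independently of $\tau$, so large that the upper right block of (4) at $\xi(\tau)$ has norm at most $\kappa/4$, as a map from the Euclidean norm to the $A$-norm.

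By the margins in (5), for $X\in U$ and $B$ as stated, the maximum in (3) selects its second argument on $J$ and its first on $J^c$. This proves the last assertion. It also shows that $S_B(X)$ agrees there with an analytic map of $(X,B)\in E\times E$ that does not depend on $\tau$.

At $(\xi(\tau),\tau^qY)$, the upper left block of (4) is self-adjoint for the $A$-inner product. By (2) and (5), its eigenvalues lie in $[1/2,1-2c\tau^a]$ for some $c>0$. The derivative therefore has norm at most $\max(1-2c\tau^a,3/4)$. For the stated $X$ and $B$ it changes by $O(\tau^{a+1})$, which gives the contraction ratio.

Lastly, $S_B$ moves the center of $U$ by $O(\tau^{2a+2})$. For small $\tau$ this is less than $c\tau^a\cdot\tau^{a+1}$, so $S_B(U)\subset U$. ■

**Correcting the tilt.** To a polynomial $P\in\mathcal P_d$ we associate the tilt

$$B_P(t)=t^qY+[\nabla f(P)]_{>d}(t).\tag{7}$$

It has the form $t^qY+t^{d+1}R(t,P)$, with $R$ polynomial. Set $s=d+1-a$, so that $a+4\le s\le d$ and $2s>d$. Define

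$$\mathcal A=\big\{P\in\mathcal P_d:\ P_{J^c}=0,\quad [P-\xi]_{\le s-1}=0,\quad [\nabla f(P)_J]_{\le d}=t^qY_J\big\}.$$

Under the first two conditions,

$$\nabla f(P)_J-t^qY_J=H(t)(P-\xi)_J+O(t^{2s}).$$

The third condition then becomes $[H(P-\xi)_J]_{\le d}=0$. Thus $\mathcal A$ is an affine subspace, and it contains $\bar P=[\xi]_{\le d}$. Every $P\in\mathcal A$ satisfies $P(0)=\xi(0)$. Let $\delta(P)$ be the distance from $P$ to $\mathcal A$, and let $\mathcal K$ be the closed unit ball around $\bar P$.

Denote by $I_\tau g\in\mathcal P_d$ the interpolant of $g$ at the nodes

$$t_i=\tau+i\tau^d,\qquad i=0,\dots,d,$$

which lie in $[\tau,2\tau]$ for small $\tau$. We have

$$\|I_\tau g-[g]_{\le d}\|\le C\tau\max_{[0,2\tau]}\|g^{(d+1)}\|.\tag{8}$$

Indeed, the left side equals $\|I_\tau[g]_{>d}\|$. For $j\le d$, the $j$-th derivative of $[g]_{>d}$ is bounded on $[0,2\tau]$ by $(2\tau)^{d+1-j}\max\|g^{(d+1)}\|$, and so is its $j$-th divided difference. Newton's interpolation formula then gives (8).

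The next result shows that solving the corrected problems and interpolating contracts the distance to $\mathcal A$.

**Proposition 3.3.** *There are $t_*>0$ and a map $(t,P)\mapsto\xi_P(t)$, analytic near $[-t_*,t_*]\times\mathcal K$, such that*

$$\xi_P(t)_{J^c}=0,\qquad \xi_P(t)=\xi(t)+O(t^s),\qquad \nabla f(\xi_P(t))_J=B_P(t)_J.\tag{9}$$

*For small $\tau$ and all $P\in\mathcal K$, the polynomial $\Phi(P)=I_\tau\xi_P$ satisfies*

$$\delta(\Phi(P))\le C\tau\,\delta(P),\qquad\|\Phi(P)-P\|\le C\,\delta(P).\tag{10}$$

**Proof.** We look for $\xi_P=\xi+t^sW$, with $W$ supported on $J$. Since $\nabla f$ is polynomial,

$$\nabla f(\xi(t)+t^sW)_J=t^qY_J+t^sH(t)W+t^{2s}N(t,W),$$

where $N$ is analytic in $t$ and polynomial in $W$. The matrix $K(t)=t^aH(t)^{-1}$ is meromorphic, and by (5) it is bounded as $t\downarrow0$. It is therefore analytic at $0$. For small $t\ne0$, the last equation in (9) is equivalent to

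$$W=K(t)R(t,P)_J-t^{s-a}K(t)N(t,W).\tag{11}$$

For small $|t|$, the right side is a contraction of a fixed large ball, uniformly for $P$ in a bounded neighborhood of $\mathcal K$. Its fixed point is analytic in $(t,P)$ by the implicit function theorem. This proves (9).

We now record two facts.

*(i) For all $P\in\mathcal K$, we have $[\xi_P]_{\le d}\in\mathcal A$.* This follows from (9), because truncation changes both $\xi_P$ and $\nabla f(\xi_P)$ by $O(t^{d+1})$.

*(ii) For $P\in\mathcal A\cap\mathcal K$, we have $\xi_P=P$.* In this case $\nabla f(P)_J=(B_P)_J$ identically, so the analytic function $(P-\xi)/t^s$ solves (11). At $t=0$, equation (11) has a single solution. By local uniqueness, $P=\xi_P$ near $0$, and by analyticity this holds on $[-t_*,t_*]$.

Let $P\in\mathcal K$, and let $P'$ be its orthogonal projection on $\mathcal A$. Then $P'\in\mathcal K$, since $\bar P\in\mathcal A$. By (ii), the function $g=\xi_P-P'$ equals $\xi_P-\xi_{P'}$. By joint analyticity, its derivatives up to order $d+1$ are bounded by $C\|P-P'\|=C\delta(P)$. Interpolation and truncation both fix $P'$, so (8) gives

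$$\|\Phi(P)-[\xi_P]_{\le d}\|=\|I_\tau g-[g]_{\le d}\|\le C\tau\,\delta(P).$$

Together with (i), this is the first bound in (10). The second follows from $\Phi(P)-P=I_\tau g+(P'-P)$. ■

Algorithm 1 approximates the iteration $P\mapsto\Phi(P)$ with a fixed number of relaxed steps. It uses neither $\xi$ nor $J$.

**Algorithm 1** Extrapolated NoLips for SymNMF

> **Input:** $M$, matrices $X^0\ge0$ and $Y>0$, positive integers $q,d,m$, and $\tau\in\{2^{-l}:l\ge1\}$.
>
> Let $P_0$ be the constant polynomial $S^m_{\tau^qY}(X^0)$.
>
> **for** $\ell=1,2,\dots$ **do**
>
> 1. For $i=0,\dots,d$, compute $B_i=B_{P_{\ell-1}}(t_i)$ from (7), where $t_i=\tau+i\tau^d$.
> 2. Let $P_\ell\in\mathcal P_d$ be the polynomial with values $P_\ell(t_i)=S_{B_i}^m(P_{\ell-1}(t_i))$.
> 3. If $\ell\ge d$, output $Z_\ell=\Pi_+\big(P_\ell(2^{-\ell}\tau)\big)$.

We denote by $X^k$ the latest output after $k$ evaluations of $\nabla f$, with $X^k=X^0$ before the first output.

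**Complexity.** If $M$ has $p$ stored entries, one gradient or one step (3) takes $O(pr+nr^2)$ operations. Polynomials are stored through their $d+1$ nodal values. Since $\nabla f(P)$ has degree at most $3d$, each $B_i-t_i^qY$ is a linear combination of the same $3d+1$ gradients, with scalar weights computed once.

A round thus uses $(d+1)m+3d+1$ gradients and $O(d^2nr)$ further operations for the interpolations. For $m\ge d$, the amortized cost per gradient is $O(pr+nr^2)$, as for NoLips. The algorithm stores $O(d)$ matrices of size $n\times r$.

**Convergence.** We can now prove the main result.

**Theorem 3.4.** *Let $M$ be any symmetric nonnegative matrix, $r\ge1$ and $0<\lambda<1/6$. For almost every $Y>0$ and almost every $X^0\ge0$, there are thresholds such that, whenever*

$$q_0\mid q,\qquad d\ge d_0(q),\qquad\tau\le\tau_0(q,d),\qquad m\ge m_0(q,d,\tau),$$

*Algorithm 1 has the following properties.*

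1. *The values $f(X^k)$ are nonincreasing.*
2. *The points $X^k$ converge to a critical point $X^*$ of* (SymNMF). *Moreover, $\langle V,\nabla^2f(X^*)V\rangle\ge0$ for every $V$ that vanishes outside the support of $X^*$.*
3. *There are $C_0>0$ and $\rho\in(0,1)$ such that $\|X^k-X^*\|\le C_0\rho^k$ for all $k$.*

**Proof.** Take $Y,q_0,a$ from Proposition 3.1, and let $d_0=2a+3$. We exclude two null sets of initial points:

- the union of the exceptional sets of Proposition 2.2 for the tilts $2^{-j}Y$ with $j$ large;
- the set where $f(X^0)$ equals one of the finitely many values $f(\xi(0))$.

Neither set depends on the parameters. There are finitely many curves $\xi$, so each smallness condition on $\tau$ can be imposed for all of them at once.

*Initialization.* Fix a small $\tau$. By Proposition 2.2, $S^m_{\tau^qY}(X^0)$ tends to $\xi(\tau)$ as $m\to\infty$, for one of the curves $\xi$. We use the objects $U,\mathcal A,\mathcal K,\Phi$ attached to this curve. For large $m$, the value of $P_0$ lies in $U$.

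Since $P_0$ is constant, $B_{P_0}(t_i)=t_i^qY=\tau^qY+O(\tau^d)$. Also $\xi(t_i)=\xi(\tau)+O(\tau^d)$ belongs to $U$. By Proposition 3.2, $P_1(t_i)$ lies in $U$ and tends to $\xi(t_i)$ as $m\to\infty$. Hence (8) gives, for large $m$,

$$\|P_1-\bar P\|\le C\tau.\tag{12}$$

*Contraction.* Suppose that $P_\ell\in\mathcal K$ and that all its nodal values lie in $U$. Then

$$B_{P_\ell}(t_i)=\tau^qY+O(\tau^d),\qquad \xi_{P_\ell}(t_i)=\xi(\tau)+O(\tau^s).$$

By (9) and Proposition 3.2, $\xi_{P_\ell}(t_i)$ is the fixed point of $S_{B_{P_\ell}(t_i)}$ in $U$. Thus $P_{\ell+1}(t_i)\in U$ and

$$|P_{\ell+1}(t_i)-\Phi(P_\ell)(t_i)|\le(1-c\tau^a)^m\,|P_\ell(t_i)-\Phi(P_\ell)(t_i)|.$$

For fixed $\tau$, the quantity $\max_i|P(t_i)|$ is a norm on $\mathcal P_d$. So for $m$ large enough, independently of $\ell$,

$$\|P_{\ell+1}-\Phi(P_\ell)\|\le\tau\|P_\ell-\Phi(P_\ell)\|.$$

Combining this with (10), we get a constant $C_1$, independent of $\tau,m,\ell$ and at least the constant in (12), such that

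$$\delta(P_{\ell+1})\le C_1\tau\,\delta(P_\ell),\qquad\|P_{\ell+1}-P_\ell\|\le C_1\delta(P_\ell).$$

As long as the polynomials stay in $\mathcal K$, we therefore have $\delta(P_\ell)\le(C_1\tau)^\ell$, and the steps sum to $O(\tau)$. By (12) and induction, they never leave $\mathcal K$ when $\tau$ is small. They converge to some $P_\infty\in\mathcal A\cap\mathcal K$, with

$$\|P_\ell-P_\infty\|\le2C_1(C_1\tau)^\ell.\tag{13}$$

*Rate.* Let $u_\ell=2^{-\ell}\tau$. For $\ell\ge d$ we have $\ell-a-1\ge\ell/2$, so for small $\tau$,

$$\frac{(C_1\tau)^\ell}{u_\ell^{a+1}}=(2^{a+1}C_1)^\ell\,\tau^{\ell-a-1}\le(2^{a+1}C_1\sqrt\tau)^\ell\le1 .$$

Since $P_\infty\in\mathcal A\cap\mathcal K$, we also have $P_\infty(u_\ell)=\xi(u_\ell)+O(u_\ell^s)$. The projection $\Pi_+$ is nonexpansive and fixes $\xi(u_\ell)$. Hence (13) gives

$$Z_\ell=\xi(u_\ell)+O(u_\ell^{a+1}).\tag{14}$$

With $X^*=\xi(0)$, it follows that

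$$\|Z_\ell-X^*\|\le C\tau2^{-\ell}.\tag{15}$$

Every round uses the same number of gradients, so item 3 holds with $\rho=2^{-1/((d+1)m+3d+1)}$.

*The limit.* Letting $t\downarrow0$ in $\min(\xi(t),\nabla f(\xi(t))-t^qY)=0$ shows that $X^*$ is critical. Its support is contained in $J$, and $H(0)\succeq0$ by (5). This proves item 2.

*Monotonicity.* By (6), (14) and $b\le a$,

$$f(Z_\ell)-f(X^*)=\gamma u_\ell^b(1+O(\tau)),$$

which is decreasing in $\ell$ for small $\tau$. It remains to compare the first output with $X^0$. Proposition 2.2 gives $f_{\tau^qY}(\xi(\tau))\le f_{\tau^qY}(X^0)$, so $f(X^*)\le f(X^0)+O(\tau)$.

Let $\eta>0$ be the distance from $f(X^0)$ to the finite set of values $f(\xi(0))$. For small $\tau$, the last inequality forces $f(X^*)\le f(X^0)-\eta$. Then $f(Z_d)=f(X^*)+O(\tau)<f(X^0)$, which proves item 1. ■

## 4. VARIANTS

Algorithm 1 has two drawbacks: its thresholds are unknown, and it stores $O(d)$ matrices. We address them separately.

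**4.1. Automatic parameter selection.** In the spirit of the grid search of Roulet & d'Aspremont [2017], we try parameters in turn and abandon a run when it stops converging at the expected speed. With $Z_{d-1}=X^0$, the output $Z_\ell$ *passes the test* if

$$f(Z_\ell)\le f(Z_{\ell-1}),\qquad\|\min(Z_\ell,\nabla f(Z_\ell))\|\le2^{-\ell},\qquad\|Z_\ell-Z_{\ell-1}\|\le2^{-\ell},\tag{16}$$

where the last condition is required only for $\ell>d$. The test adds one function value and one gradient per round.

**Algorithm 2** Restart scheme for Extrapolated NoLips

> **Input:** $M$ and matrices $X^0\ge0$, $Y>0$.
>
> **for** $j=1,2,\dots$ and each $(q,d,l)\in\{1,\dots,j\}^3$ **do**
>
> Run Algorithm 1 from $X^0$, with $\tau=2^{-l}$ and $m=2^j$, until an output fails (16).

The index $k$ now counts the gradients of all runs, including the abandoned ones.

**Theorem 4.1.** *For every $M$ and $r$, almost every $Y>0$ and almost every $X^0\ge0$, Algorithm 2 restarts finitely many times, and the following hold.*

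1. *The values $f(X^k)$ are eventually nonincreasing and at most $f(X^0)$.*
2. *The points $X^k$ converge to a critical point $X^*$ of* (SymNMF).
3. *There are $C_0>0$ and $\rho\in(0,1)$ such that $\|X^k-X^*\|\le C_0\rho^k$ for all $k$.*

**Proof.** Fix $q=q_0$ and $d=d_0(q_0)$. The map $X\mapsto\min(X,\nabla f(X))$ is locally Lipschitz, and the constant in (15) does not depend on $\tau$ or $m$. By Theorem 3.4 and (15), there is therefore an $l$ such that, for all large $m$, the run with parameters $(q,d,2^{-l},m)$ passes every test. If Algorithm 2 restarted infinitely often, it would reach such a run and never leave it, a contradiction.

So there is a last run, possibly with other parameters, and it satisfies (16) at every round $\ell\geq d$. The third condition makes its outputs converge to some $X^*$, with $\|Z_\ell-X^*\|\le2^{-\ell}$. The second shows that $X^*$ is critical, and the first gives item 1. The rounds of this run have constant cost and the earlier runs have finite total cost, which gives item 3. ■

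**4.2. Constant memory.** Instead of correcting the tilt, we can increase the degree of extrapolation. The extrapolated point is then a weighted sum, which can be accumulated one node at a time.

**Algorithm 3** Streaming extrapolation

> **Input:** as in Algorithm 1. Set $X=S^m_{\tau^qY}(X^0)$.
>
> **for** $j=1,2,4,8,\dots$ **do**
>
> 1. Set $Z=0$, and write $v_i=\tau+i\tau^d/j$ for $i=0,\dots,j$.
> 2. For $i=0,\dots,j$, set $X\leftarrow S^{mj}_{v_i^qY}(X)$ and then $Z\leftarrow Z+w_iX$, where $w_i=\prod_{l\ne i}v_l/(v_l-v_i)$.
> 3. Output $\Pi_+(Z)$.

Besides $M$, this algorithm stores $O(nr)$ real numbers, as NoLips does. It still satisfies (1) for every $\omega>0$.

**Theorem 4.2.** *In the setting of Theorem 3.4, possibly with other thresholds $\tau_0$ and $m_0$, the outputs of Algorithm 3 converge to a point $X^*$ as in item 2 of that theorem. Moreover, there are $C_0,c_0>0$ such that*

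$$\|X^k-X^*\|\le C_0\exp(-c_0\sqrt k).$$

The proof is in Appendix A.

## 5. DISCUSSION

The linear rate cannot be obtained by a finer analysis of NoLips. The next result applies, for instance, to the $2\times2$ all-ones matrix with $r=2$.

**Proposition 5.1.** *Let $r=n$ and $M=\bar X\bar X^T$, where $\bar X>0$ is singular. For every invertible $X^0$ close enough to $\bar X$, the NoLips sequence with step $\lambda<1/6$ satisfies $\sum_k\|X^k-X^*\|=\infty$. In particular, (1) fails for every $\omega>1$.*

**Proof.** On bounded sets, NoLips satisfies the standard sufficient decrease and relative error conditions [Bolte et al., 2018]. For a semialgebraic objective, any such sequence started close enough to a global minimizer stays in a prescribed ball around it and converges to a global minimizer [Attouch et al., 2013, Th. 2.12]. Thus $X^*X^{*T}=M$, and $X^*$ is singular.

In a small ball around $\bar X$ the projection is inactive. Hence $Q^k=\nabla h(X^k)$ satisfies

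$$Q^{k+1}=(I-E_k)Q^k,\qquad E_k=\frac{2\lambda}{z(X^k)}\big(X^k(X^k)^T-M\big),$$

with $\|E_k\|\le\min(1/2,\,C\|X^k-X^*\|)$. If the distances were summable, the product $\prod_k\det(I-E_k)$ would have a nonzero limit. Then $X^*$ would be invertible, a contradiction. ■

Our results have the following limits.

- As in (1), the constants depend on the instance and the initialization. We give no bound on the thresholds, so $d$ may be large and $\rho$ very close to $1$. We do not claim polynomial complexity in $n$ and $r$.
- The analysis is in exact arithmetic. The clustered nodes keep all copies in one basin of attraction, but they make the interpolation badly conditioned. We have not tested the algorithms numerically.
- The second-order condition in Theorem 3.4 does not imply local minimality. We do not claim it for Algorithm 2, whose last run may use parameters outside the range of that theorem.

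## 6. CONCLUSION

Degenerate critical points force NoLips to converge sublinearly, but they do not impose this on methods built from its steps. Running relaxed NoLips on finitely many tilted copies of SymNMF, and correcting the tilts so that extrapolation becomes exact, gives linear convergence for every input matrix. It remains open whether a linear rate can be achieved with a number of stored matrices that does not depend on the instance.

## APPENDIX A. CONVERGENCE PROOF FOR STREAMING EXTRAPOLATION

**Proof of Theorem 4.2.** As in the proof of Theorem 3.4, for small $\tau$ and large $m$ the initialization ends in the ball $U$ of some curve $\xi$. The point $X^*=\xi(0)$ has the properties in item 2 of that theorem.

Every node satisfies $|v_i-\tau|\le\tau^d$, so Proposition 3.2 applies to all the tilts $v_i^qY$. The working matrix therefore stays in $U$. Its value $X_i$ after node $i$ of stage $j$ satisfies

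$$\|X_i-\xi(v_i)\|\le C(1-c\tau^a)^{mj}.$$

Using $v_l\le2\tau$ and $j!\ge(j/3)^j$, we bound the weights by

$$\sum_{i=0}^j|w_i|\le(2\tau)^j\Big(\frac j{\tau^d}\Big)^j\sum_{i=0}^j\frac1{i!\,(j-i)!}\le(12\tau^{1-d})^j .$$

Choose $m$ so large that $12\tau^{1-d}(1-c\tau^a)^m\le1/2$. Then

$$\Big\|\sum_iw_i\big(X_i-\xi(v_i)\big)\Big\|\le C2^{-j}.\tag{17}$$

The sum $\sum_iw_i\xi(v_i)$ is the value at $0$ of the interpolant of $\xi$ at the nodes $v_i$. Since $\xi$ is analytic near $0$, Cauchy's estimates give $\|\xi^{(j+1)}\|\le(j+1)!\,C^{j+1}$ on $[0,2\tau]$, with $C$ independent of $j$ and of small $\tau$. The Lagrange remainder formula, applied to each entry, then yields

$$\Big\|\sum_iw_i\xi(v_i)-X^*\Big\|\le\sqrt{nr}\,(2C\tau)^{j+1}\le\sqrt{nr}\,2^{-j}\tag{18}$$

for small $\tau$.

By (17), (18) and the nonexpansiveness of $\Pi_+$, the output of stage $j$ is within $O(2^{-j})$ of $X^*$. Stage $j$ uses $mj(j+1)$ gradients, and $j$ doubles from one stage to the next. So for large $k$, the latest output after $k$ gradients comes from a stage $j\ge c\sqrt{k/m}$. This gives the stated rate. ■
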